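# How Many Contexts Are Needed to Measure Preference Stability? A Comment on Cattaneo, Ma, and Masatlioglu (2023)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo, Ma, and Masatlioglu (2023) identify the share of a context-independent preference type from a kink in choice probabilities across two contexts. We determine how accurately this share can be estimated from $n$ fully attentive decision makers, each making binary choices in $d$ contexts. We assume that the stable types are separated and that the price density is bounded above, and bounded below near the kink. The indifference points of context-dependent decision makers have a density in an $s$-Hölder ball, with unrestricted marginals. For fixed $d$, the minimax rate is $n^{-(d-1+s)/(3d-1+2s)}$ if $s<2$, $(n\log^{d-2}n)^{-1/3}$ if $s=2$, and $n^{-(1+s)/(5+2s)}$ if $s>2$. With independent prices and separation in a fixed fraction of contexts, order $\log n$ contexts are necessary and sufficient for the root-$n$ rate. Three contexts with experimental prices give a faster rate than any fixed number with observational prices. The fixed-$d$ rate extends to the parameter identified under product-form limited consideration.

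## 1 Introduction

Cattaneo, Ma, and Masatlioglu (2023, henceforth CMM) add to the insurance choice model of Barseghyan and Molinari (2023) a type of decision maker whose utility function changes with the context. (See Barseghyan, Prince, and Teitelbaum (2011) and Einav, Finkelstein, Pascu, and Cullen (2012) for evidence on stability across contexts.) The share $\alpha$ of a context-independent, or *stable*, type remains identified. Stable decision makers create a kink in bundle demand at prices that leave them indifferent in both contexts, while the new type responds smoothly.

CMM's result concerns population probabilities and two contexts. It leaves open how much a sample reveals about $\alpha$, and how much is gained by following the same people across more contexts. One might expect a large gain, because each added context gives an unstable decision maker another chance to contradict herself.

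In this comment, we compute the gain. We suppose that the indifference points of the context-dependent type have a joint density of Hölder smoothness $s$, where $s=0$ means a bounded density. Its marginals are left free, as the kink argument permits. With full consideration, separated stable types, and a regular price density (Assumptions 1 and 2), the minimax error for $\alpha$ with a fixed number $d\ge2$ of contexts has exact order

$$
r_n=\begin{cases}
n^{-\frac{d-1+s}{3d-1+2s}}, & 0\le s<2,\\[2pt]
(n\log^{d-2}n)^{-1/3}, & s=2,\\[2pt]
n^{-\frac{1+s}{5+2s}}, & s>2.
\end{cases}\tag{1}
$$

For a bounded density, two, three, and six contexts give $n^{-1/5}$, $n^{-1/4}$, and $n^{-5/17}$. When $s<2$, every added context helps, but no fixed number reaches $n^{-1/3}$. When $s>2$, contexts beyond the second do not improve the rate at all. We then quantify two ways past these limits: letting $d$ grow with $n$, and setting prices experimentally. Under limited consideration, we also show that the lower bound can hold when all marginals are known, which covers CMM's own specification.

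To see where (1) comes from, consider counting the people whose indifference point in context 1 is within $h$ of that in context 2, and within $h_j$ of that in each context $j\ge3$. Write $\bar h=h_3\cdots h_d$. The count can be recovered from demand with variance of order $1/(nh^3\bar h)$. After a bias correction, the unstable type contaminates it by $h^{1+s}\bar h$. The powers of $h$ agree at $s=2$. The harder task is to show that no procedure does better. Blurring the stable type at a single scale does not suffice, because a pair of contexts would expose the blur. We construct an unstable population that imitates stability at a different resolution in each subset of contexts.

The share $\alpha$ is identified on a thin set, in the sense of Khan and Tamer (2010). The closest minimax theory is that of Chen and Gao (2026), who study integrals of a smooth regression function over submanifolds. Their rates worsen with the ambient dimension, and their setting does not cover the mass of a latent singular component. Our data are multivariate current status data, for which Groeneboom (2013) and Gao and Wellner (2013) obtain rates for the distribution function itself. For $d=2$, the exponent in (1) is that of Stone (1980) for a first derivative, familiar from regression kink designs (Card, Lee, Pei, and Weber, 2015). To our knowledge, the dependence on $d$ and the transition at $s=2$ are new. Donoho and Liu (1991) and Polyanskiy and Wu (2021) reduce linear functional problems to a modulus of continuity; our construction evaluates that modulus here. It borrows the hyperbolic cross truncation of Smolyak (1963), in the weighted form of Griebel and Knapek (2000).

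Section 2 treats full consideration, Section 3 adds limited consideration, and Section 4 closes with the scope of the results. Each theorem is stated after the argument that proves it.

## 2 Estimation under Full Consideration

We keep the single crossing, narrow bracketing, and price exogeneity assumptions of Barseghyan and Molinari (2023), and normalize $\bar\nu=1$. The positive constants $C$ and $c$ never depend on $n$ or $d$. Constants hidden in $\lesssim$ and $\asymp$ may depend on $d$ and on the other fixed features of the model.

### 2.1 Model and Estimation Insight

Each decision maker chooses alternative 1 or 2 in contexts $j=1,\dots,d$. Let $\mathcal V_j$ and $\mathcal W_j$ be the known, increasing cutoff functions of the utility families $U_\nu$ and $U_\omega$. We measure the price $\mathsf x^j$ by $X_j=\mathcal V_j(\mathsf x^j)$. A decision maker is then described by a vector $T$ of indifference points, independent of $X$. She chooses $Y_j=1$ if $T_j\le X_j$ and $Y_j=2$ otherwise. We observe $n$ independent copies of $(X,Y)$.

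There are three types:

1. A share $\alpha$ always uses $U_\nu$, with $\nu\sim F$. Here $T=(\nu,\dots,\nu)$, with law $D_F$.
2. A share $\beta$ always uses $U_\omega$, with $\omega\sim G$. Here $T=(\tau_1(\omega),\dots,\tau_d(\omega))$, with law $H$, where $\tau_j=\mathcal V_j\circ\mathcal W_j^{-1}$.
3. The rest have context-dependent preferences, and $T$ has law $Q$.

The law of $T$ is therefore
$$\Pi=\alpha D_F+\beta H+(1-\alpha-\beta)Q.$$

Put $\|q\|_0=\sup|q|$ and $\underline s=\lceil s\rceil-1$. For $s>0$, let $\|q\|_s$ be the largest of the sup norms of the partial derivatives of order at most $\underline s$ and the $(s-\underline s)$-Hölder constants of those of order $\underline s$. Fix $s\ge0$, $M\ge2$, $A\ge2$, and $\epsilon\in(0,1/8]$, and define the tube
$$\mathcal N=\{t:\ \max_j|t_j-v|<\epsilon\text{ for some }v\in[0,1]\}.$$

**Assumption 1.** (a) $F$ and $G$ have continuous positive densities on $[0,1]$ and $[0,\bar\omega]$, and each $\tau_j$ has a continuous positive derivative. (b) The curve $(\tau_1,\dots,\tau_d)$ does not meet $\mathcal N$. (c) $Q$ is concentrated on $[0,1]^d$, where it has a density $q$ with $\|q\|_s\le M$. ∎

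**Assumption 2.** $X$ has a density $p$ on $[-1,2]^d$, with $p\le A^d$ everywhere and $p\ge A^{-d}$ on $\mathcal N$. ∎

Assumptions 1(b) and 2 are uniform versions of CMM's condition (4) on price variation. CMM also tie the marginals of $Q$ to $F$ and $G$. Their kink formula does not need that restriction, and we return to it in Section 3. Our object is
$$R_n=\inf_{\hat\alpha}\ \sup_{\Pi}\ \mathbb E|\hat\alpha-\alpha|,$$
where $\Pi$ ranges over Assumption 1 and $p$ is fixed. The lower bounds allow $p$ to be known. The estimator below does not use it.

Let $Z$ indicate that alternative 1 is chosen in every context, so that $P_\Pi(x):=\mathbb E[Z\mid X=x]=\Pi(T\le x)$. Take $\psi\in C_c^\infty(\mathcal N)$ with $\psi(v,\dots,v)=1$ for $v\in[0,1]$, and set $w=(-1)^d\partial_1\cdots\partial_d\psi$. Since $\int w(x)1\{t\le x\}\,dx=\psi(t)$,
$$
\int wP_\Pi=\int\psi\,d\Pi=\alpha+(1-\alpha-\beta)\int_{[0,1]^d}\psi q.\tag{2}
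$$
This is an integrated form of the kink formula.

We use minimax linear weights (Donoho, 1994), and bound their risk by comparison with infeasible weights, as in Hirshberg and Wager (2021). With $i$ indexing decision makers, define
$$J(\gamma)=\sup_\Pi\Big|\sum_i\gamma_iP_\Pi(X^{(i)})-\alpha\Big|+\Big(\sum_i\gamma_i^2\Big)^{1/2}.$$
This is continuous in $\gamma$, and it is measurable in the prices because each $P_\Pi$ is continuous. Let $\hat\gamma$ be the first vector in an enumeration of $\mathbb Q^n$ with $J(\hat\gamma)\le\inf J+1/n$. Given the prices, $\hat\alpha=\sum_i\hat\gamma_iZ^{(i)}$ has expected absolute error at most $J(\hat\gamma)$.

Now evaluate $J$ at $\gamma_i=w(X^{(i)})/(np(X^{(i)}))$. Its second term has expectation at most $(n^{-1}\int w^2/p)^{1/2}$. By (2), its first term is at most
$$\sup_q\Big|\int_{[0,1]^d}\psi q\Big|+\sup_t\Big|\sum_i\gamma_i1\{t\le X^{(i)}\}-\psi(t)\Big|.$$
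For a pointwise measurable VC class of sets $B$ and a square-integrable $f$, the expected supremum over $B$ of the centered sample mean of $f1_B$ is at most a constant times $(\mathbb Ef^2/n)^{1/2}$. The constant depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Applying this to orthants and $f=w/p$ gives
$$
\sup_\Pi\mathbb E|\hat\alpha-\alpha|\lesssim\sup_q\Big|\int_{[0,1]^d}\psi q\Big|+\Big(\frac1n\int\frac{w^2}{p}\Big)^{1/2}+\frac1n.\tag{3}
$$

To construct $\psi$, fix the following smooth functions:

- $K$ has compact support in $(-1,1)$ and equals 1 on $[-1/2,1/2]$.
- $\xi_0$ has compact support in $(-\epsilon/2,1+\epsilon/2)$ and equals 1 on $[0,1]$.
- $\xi_1$ equals 1 on $(-\infty,1/3]$ and 0 on $[2/3,\infty)$.
- $K_r^\pm$ has compact support in $\pm(2,3)$, and $\int u^{r'}K_r^\pm(u)\,du=1\{r=r'\}$ for $0\le r,r'\le\underline s$.

For bandwidths $h,h_3,\dots,h_d\le\epsilon/6$, of which $h$ is the smallest, put
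$$K^*(v,u)=K(u)-\sum_{r=0}^{\underline s}\Big(\int_{-v/h}^{(1-v)/h}z^rK(z)\,dz\Big)\Big\{\xi_1(v)K_r^+(u)+(1-\xi_1(v))K_r^-(u)\Big\},$$
$$\psi(t)=\xi_0(t_1)\,K^*\Big(t_1,\frac{t_2-t_1}{h}\Big)\prod_{j\ge3}K\Big(\frac{t_j-t_1}{h_j}\Big).$$
The sum is empty when $s=0$. This $\psi$ is supported in $\mathcal N$ and equals 1 on the diagonal of the unit cube.

For $v\in[0,1]$, the correction terms in $t_2\mapsto K^*(v,(t_2-v)/h)$ are supported inside $[0,1]$. That function is therefore orthogonal on $[0,1]$ to polynomials of degree at most $\underline s$. A Taylor expansion of $q$ in $t_2$ about $t_1$ bounds the first term of (3) by a constant times $h^{1+s}\bar h$, where $\bar h=h_3\cdots h_d$. Also, $|w|\lesssim1/(h^2\bar h)$, and $w$ vanishes outside a set of volume $O(h\bar h)$. Hence
$$
\sup_q\Big|\int_{[0,1]^d}\psi q\Big|\lesssim h^{1+s}\bar h,\qquad \int w^2\lesssim\frac1{h^3\bar h}.\tag{4}
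$$

If $s<2$, take every bandwidth equal to $n^{-1/(3d-1+2s)}$. If $s>2$, take $h=n^{-1/(5+2s)}$ and $h_j=\epsilon/6$. In both cases (3) is $O(r_n)$.

If $s=2$, let each $h_j$ range over the powers of 2 in $[r_n^{1/(d+1)},\epsilon/6]$, and set $h=(r_n/\bar h)^{1/3}\le r_n^{1/(d+1)}$. This gives $\asymp\log^{d-2}n$ functions $\psi$, each with bias $O(r_n)$ and $\int w^2\lesssim1/r_n$. Since $w$ involves a derivative in $t_j$, it vanishes unless $h_j/2<|t_j-t_1|<h_j$ for every $j\ge3$. The functions $w$ are thus nonzero on disjoint sets. Using the average of the $\psi$'s in (3) gives
$$R_n\lesssim r_n+(nr_n\log^{d-2}n)^{-1/2}\asymp r_n.$$

### 2.2 Context-Dependent Preferences That Imitate Stability

For the lower bound, we approximate a measure on the diagonal by a smooth function. We work first on the circle $\mathbb T=\mathbb R/\mathbb Z$, and we track the dependence on $d$ for later use.

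*Step 1: Decomposing the stable type.* Fix $\rho\in C_c^\infty(1/16,1/8)$ with $\int\rho=1$ and $\int u\rho(u)\,du=\int u^2\rho(u)\,du=0$. Put
$$\rho_l(u)=2^l\rho(2^lu),\qquad \Delta_0=\rho,\qquad\Delta_l=\rho_l-\rho_{l-1}\quad(l\ge1).$$
Each $\Delta_l$ is supported in $2^{-l}[1/16,1/4]\cap(0,1/8)$, and we regard it as a function on $\mathbb T$. Write $\bar k=\max(1,|k|)$. By smoothness and the vanishing moments, the Fourier coefficients satisfy
$$
|\hat\Delta_l(k)|\le C\min(z,1/z)^3,\qquad z=\bar k2^{-l}.\tag{5}
$$
In particular $\sum_l|\hat\Delta_l(k)|\le C$, and telescoping gives $\sum_l\hat\Delta_l(k)=1$.

Let $b$ be a fixed smooth probability density on $\mathbb T$, and let $\mu$ be the law of $(V,\dots,V)$ with $V\sim b$. For $\mathbf l\in\{0,1,\dots\}^d$, define
$$\mu_{\mathbf l}(t)=\int_{\mathbb T} b(v)\prod_j\Delta_{l_j}(t_j-v)\,dv,\qquad\text{so that}\qquad\hat\mu_{\mathbf l}(k)=\hat b\Big(\sum_jk_j\Big)\prod_j\hat\Delta_{l_j}(k_j).$$
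Then $\hat\mu(k)=\sum_{\mathbf l}\hat\mu_{\mathbf l}(k)$ and $\sum_{\mathbf l}|\hat\mu_{\mathbf l}(k)|\le C^d$. For a finite set $\Lambda$ of indices containing $0$, put
$$\phi=\sum_{\mathbf l\in\Lambda}\mu_{\mathbf l},\qquad\sigma=\mu-\phi\,dt,\qquad I=\sum_{k\in\mathbb Z^d}|\hat\sigma(k)|^2\prod_j\bar k_j^{-2}.$$
Note that $\int\phi=1$. The norm $\|\phi\|_s$ measures how rough the imitation is, and $I$ will measure how visible it is in the data.

*Step 2: Two populations.* Map $\mathbb T^d$ onto $[0,1]^d$ by $t_j\mapsto2\operatorname{dist}(t_j,\mathbb Z)$, and mark images of measures with a tilde. Then $\tilde\mu$ lies on the diagonal and has a smooth density along it. Moreover,
$$\tilde\phi(t)=2^{-d}\sum_\pm\phi(\pm t_1/2,\dots,\pm t_d/2),\qquad\|\tilde\phi\|_s\le\|\phi\|_s.$$
Let $F_0$ and $Q_0$ be uniform on $[0,1]$ and $[0,1]^d$, fix any admissible $G$, and set
$$
\Pi_0=\tfrac13(D_{F_0}+H+Q_0),\qquad\Pi_1=\Pi_0+\delta\tilde\sigma.\tag{6}
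$$
Under $\Pi_1$, we have $\alpha=1/3+\delta$, $\beta=1/3$, and $q=(1-3\delta\tilde\phi)/(1-3\delta)$. Suppose $0<\delta\le1/(9\|\phi\|_s)$. As $\|\phi\|_s\ge1$, this makes $q$ a positive density with $\|q\|_s\le2$. Both populations then satisfy Assumption 1.

Let $E(x,y)$ be the set of $t$ that choose bundle $y$ at prices $x$. We claim that
$$
\sum_y\int_{[-1,2]^d}\tilde\sigma(E(x,y))^2\,dx\le C^dI.\tag{7}
$$
In one coordinate, the preimage of $E(x,y)$ is an arc. Let $e_k(x,y)$ be the integral of $e^{2\pi\mathrm ikt}$ over that arc. Then $0\le e_0\le1$. For $k\ne0$, $e_k$ equals $\pm\sin(\pi kx)/(\pi k)$ on $[0,1]$, with the sign set by $y$, and vanishes elsewhere. Orthogonality of the sines gives
$$\sum_y\int_{-1}^2\Big|\sum_k\theta_ke_k(x,y)\Big|^2dx\le C\sum_k|\theta_k|^2\bar k^{-2}.$$
Applying this in each coordinate proves (7) for trigonometric polynomials. For $\sigma$ itself, use its Fejér means and Fatou's lemma. The means converge on every product of arcs because $|\sigma|$ has atomless marginals.

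For the rest of Section 2, take $b$ supported in $[1/8,1/4]$. Then $\tilde\sigma$ is supported in $[1/4,3/4]^d$. If $E(x,y)$ meets this cube, each of its sides has length at least $1/4$ within $[0,1]$. Hence
$$
\tilde\sigma(E(x,y))\ne0\quad\Longrightarrow\quad\Pi_0(E(x,y))\ge4^{-d}/3.\tag{8}
$$
By (7), (8), and $p\le A^d$, the $\chi^2$ divergence between the two laws of one observation is at most $C^d\delta^2I$. The Kullback–Leibler divergence between the two samples is therefore at most $nC^d\delta^2I$.

Le Cam's inequality says that every estimator has risk at least $\delta(1-\mathrm{TV})/2$ at one of the two populations, where TV is the total variation distance between the sample laws. By Pinsker's inequality, $\mathrm{TV}\le1/2$ when the divergence is at most $1/2$. Taking $\delta$ as large as both constraints allow,
$$
R_n\ge c^d\min\big\{\|\phi\|_s^{-1},\ (nI)^{-1/2}\big\}.\tag{9}
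$$

*Step 3: The cost of each block.* Write $|\mathbf l|=\sum_jl_j$. Let $a$ be the largest entry of $\mathbf l$ and $a-g$ the second largest, with $g=0$ in case of a tie. We show that, for derivatives of order $|\mathbf m|\le\lceil s\rceil$,
$$
\sup|\partial^{\mathbf m}\mu_{\mathbf l}|\le C^d2^{|\mathbf l|+(|\mathbf m|-1)a-g},\qquad\|\mu_{\mathbf l}\|_s\le C^d2^{|\mathbf l|+(s-1)a-g},\tag{10}
$$
and that
$$
I\le C^d\sum_{\mathbf l\notin\Lambda}2^{-|\mathbf l|-a-g}.\tag{11}
$$
By symmetry, we may assume $l_1=a$ when treating a single block.

The case $a=0$ of (10) is immediate. If $a\ge1$, write
$$\partial^{\mathbf m}\mu_{\mathbf l}(t)=\int\Delta_a^{(m_1)}(u)\Psi(t_1-u)\,du,\qquad\Psi(v)=b(v)\prod_{j\ge2}\Delta_{l_j}^{(m_j)}(t_j-v).$$
The first factor integrates to zero, and $\int|u\Delta_a^{(m_1)}(u)|\,du\le C2^{(m_1-1)a}$. The product rule gives
$$|\Psi'|\le C^d\,2^{|\mathbf l|-a}\,2^{(|\mathbf m|-m_1)a}\,2^{a-g}.$$
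Subtracting $\Psi(t_1)$ inside the integral proves the first bound in (10). The second follows by interpolating between derivatives of orders $\underline s$ and $\underline s+1$ when $s>0$, and is the case $\mathbf m=0$ when $s=0$.

For (11), Step 1 gives $|\hat\sigma(k)|^2\le C^d\sum_{\mathbf l\notin\Lambda}|\hat\mu_{\mathbf l}(k)|$. Fix $\mathbf l$, and put $z_j=\bar k_j2^{-l_j}$ and $k_0=k_1+\dots+k_d$. From $\bar k_1\le\bar k_0+\sum_{j\ge2}\bar k_j$ we obtain $z_1\le2^{-g}\bar k_0\prod_{j\ge2}(1+z_j)$. By (5),
$$|\hat\Delta_a(k_1)|\bar k_1^{-2}\le C4^{-a}z_1\le C4^{-a}2^{-g}\bar k_0\prod_{j\ge2}(1+z_j).$$
Now sum over $(k_0,k_2,\dots,k_d)$. We have $\sum_{k_0}|\hat b(k_0)|\bar k_0\le C$, and for $j\ge2$,
$$\sum_{k_j}|\hat\Delta_{l_j}(k_j)|\bar k_j^{-2}(1+z_j)\le C4^{-l_j}\sum_{k_j}\min(1,z_j^{-2})\le C2^{-l_j}.$$
The product is at most $C^d2^{-|\mathbf l|-a-g}$, which proves (11).

*Step 4: Choosing the blocks.* Let $u(\mathbf l)=|\mathbf l|+sa/2$, and take $\Lambda=\{\mathbf l:u(\mathbf l)\le L\}$ for an integer $L\ge0$. For $N=0,1,\dots$, define the shell sums
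$$S_N=\sum_{\mathbf l:\,N-1<u(\mathbf l)\le N}2^{(s/2-1)a-g}.$$
Then (10) and (11) give
$$
\|\phi\|_s\le C^d\sum_{N\le L}2^NS_N,\qquad I\le C^d\sum_{N>L}2^{-N}S_N.\tag{12}
$$

If $s<2$, put $\kappa=(s-2)/(2d+s)\in(-1,0)$. Then
$$(s/2-1)a=\kappa\Big(u(\mathbf l)+\sum_j(a-l_j)\Big).$$
Within a shell, the nonnegative integers $(a-l_j)_j$ determine $\mathbf l$. Summing geometric series gives $S_N\lesssim2^{\kappa N}$.

If $s\ge2$, put $\kappa=(s-2)/(4+s)\in[0,1)$. At the cost of a factor $d!$, assume $l_1\ge\dots\ge l_d$. Then
$$
(s/2-1)a-g=\kappa u(\mathbf l)-(1-\kappa)g-\kappa(l_3+\dots+l_d).\tag{13}
$$
Within a shell, $(g,l_3,\dots,l_d)$ determines $\mathbf l$. Hence $S_N\lesssim2^{\kappa N}$ if $s>2$, and $S_N\lesssim(1+N)^{d-2}$ if $s=2$.

For $s\ne2$, it follows that $\|\phi\|_s\lesssim2^{(1+\kappa)L}$ and $I\lesssim2^{-(1-\kappa)L}$. Choosing $2^{(3+\kappa)L}\asymp n$ in (9) gives
$$R_n\gtrsim n^{-(1+\kappa)/(3+\kappa)}=r_n.$$

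*Step 5: The critical case.* For $s=2$, (12) gives $I\lesssim2^{-L}L^{d-2}$. Its bound on $\|\phi\|_s$ loses a logarithmic factor. We remove the loss by showing that each $t$ lies in the supports of boundedly many blocks with $u(\mathbf l)=N$. This is why $\rho$ was chosen to vanish near zero.

It suffices to count blocks with $l_1=a$. If $t$ lies in the support of $\mu_{\mathbf l}$, some $v$ satisfies $t_j-v\in2^{-l_j}[1/16,1/4]$ modulo 1 for every $j$. Write the distance on $\mathbb T$ between $t_j$ and $t_1$ as $2^{-\lambda_j}$, allowing $\lambda_j=\infty$. Then
$$\max(2^{-\lambda_j},2^{-a})\le2^{-l_j}\le32\max(2^{-\lambda_j},2^{-a}).$$
Thus $l_j$ is within 5 of $\min(a,\lambda_j)$, and $N=|\mathbf l|+a$ is within $5d$ of $a+\sum_j\min(a,\lambda_j)$. The last expression increases in $a$ with slope at least one. So $a$, and then $\mathbf l$, can take only a number of values bounded in terms of $d$.

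By (10), the derivatives of order at most two of each such block are $O(2^N)$. Therefore $\|\phi\|_s\lesssim\sum_{N\le L}2^N\lesssim2^L$. Choosing $2^{3L}\asymp n\log^{d-2}n$ in (9) gives $R_n\gtrsim r_n$. The upper and lower bounds now match in every case.

**Theorem 1.** Suppose consideration is full, and fix $d\ge2$ and $s\ge0$. Under Assumptions 1 and 2, $R_n\asymp r_n$, with $r_n$ given by (1). The lower bound holds even if $p$, $G$, and $\beta=1/3$ are known. The upper bound is attained without knowledge of $p$, using only the prices and the indicator of a single bundle. ∎

### 2.3 A Growing Number of Contexts

Theorem 1 rules out the root-$n$ rate for fixed $d$. The same construction shows how fast $d$ must grow.

Let $\kappa_+=\max\{0,(s-2)/(4+s)\}$. Every $\mathbf l$ satisfies $(s/2-1)a-g\le\kappa_+u(\mathbf l)$, trivially if $s\le2$ and by (13) otherwise. For any fixed $\kappa'\in(\kappa_+,1)$, therefore,
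$$S_N\le2^{\kappa'N}\sum_{\mathbf l}2^{-(\kappa'-\kappa_+)|\mathbf l|}\le C^d2^{\kappa'N}.$$
Using (9) and (12) with $2^{(3+\kappa')L}$ within a factor 16 of $n$, we obtain, for all $n$ and $d$,
$$R_n\ge c^dn^{-(1+\kappa')/(3+\kappa')}.$$
As $\kappa'\downarrow\kappa_+$, the ratio $(1+\kappa')/(3+\kappa')$ decreases to
$$e(s)=\max\Big\{\frac13,\frac{1+s}{5+2s}\Big\}<\frac12.$$

For a converse, the added contexts must keep supplying price variation and must keep separating the two stable types.

**Assumption 3.** The constants $s$, $A$, and $\epsilon$ do not depend on $d$, and $2\le M\le A^d$. The $X_j$ are independent, with densities at least $1/A$ on $[-\epsilon,1+\epsilon]$. For every $\omega$ and every $v\in[0,1]$, we have $|\tau_j(\omega)-v|\ge\epsilon$ in at least $\epsilon d$ contexts. ∎

Consider the pass rate, which is the fraction of the sample whose $d$ choices are rationalized by a single $\nu\in[0,1]$. This is the kind of statistic reported by Barseghyan, Prince, and Teitelbaum (2011). Type-$\nu$ decision makers always pass, so bounding its bias is a power calculation in the spirit of Bronars (1987).

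Decreasing $\epsilon$ preserves our assumptions, so suppose $2A\sqrt{2\epsilon}\le1/2$. Take a grid of at most $2/\epsilon$ points in $[0,1]$ that comes within $\epsilon/2$ of every point. Suppose a decision maker with $T=t$ is rationalized by $v$, and let $v'$ be the nearest grid point. If $t_j\ge v'+\epsilon$, then $X_j$ must avoid $(v'+\epsilon/2,v'+\epsilon)$. The case $t_j\le v'-\epsilon$ is symmetric. Her probability of passing is therefore at most
$$\sum_{v'}\Big(1-\frac{\epsilon}{2A}\Big)^{\#\{j:\,|t_j-v'|\ge\epsilon\}}.$$
For type $\omega$, each exponent is at least $\epsilon d$. Under $Q$, a given exponent is below $d/2$ with probability at most $A^d2^d(2\epsilon)^{d/2}\le2^{-d}$. The pass rate thus has bias at most $C\exp(-cd)$, and its standard deviation is at most $n^{-1/2}$.

**Theorem 2.** Suppose consideration is full and Assumptions 1–3 hold. For every $\eta>0$ there is $c_\eta>0$ such that, for all $n\ge1$ and $d\ge2$,
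$$c_\eta^d\,n^{-e(s)-\eta}\ \le\ R_n\ \le\ n^{-1/2}+C\exp(-cd).$$
Consequently, there are constants $c_0,C_0>0$ such that $R_n=O(n^{-1/2})$ if $d\ge C_0\log n$, and only if $d\ge c_0\log n$ for all large $n$. If $s\le2$ and $d=o(\log n)$, then $R_n\ge n^{-1/3-o(1)}$. ∎

### 2.4 Experimental Prices

Now fix $d$ and let the analyst choose the prices. She surveys decision makers one after another and offers each one price per context. A price may depend on all earlier answers, including those of the same person. Answers still follow the threshold rule. Let $R_n^{\rm exp}$ be the minimax risk over estimators and all such designs, randomized or not.

For an upper bound, take every bandwidth in (4) equal to $h$. Draw prices uniformly from a set of volume $\asymp h^{d-1}$ containing the support of $\psi$. Then $\int w^2/p\lesssim h^{-2}$. Inequality (3) requires only that $p$ be positive on that support, and it gives
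$$R_n^{\rm exp}\lesssim h^{d-1+s}+\frac1{h\sqrt n}.$$

For a lower bound, use (6) with $\Lambda=\{0,\dots,L\}^d$ and $h=2^{-L}$. The sum telescopes to
$$
\phi(t)=\int b(v)\prod_j\rho_L(t_j-v)\,dv.\tag{14}
$$
Direct differentiation and interpolation give $\|\phi\|_s\lesssim h^{-(d-1+s)}$.

For fixed $v$, the point mass at $(v,\dots,v)$ and the product kernel in (14) assign the same mass to a product of arcs, unless $v$ is within $h$ of an endpoint. Both masses are bounded. Hence
$$
\sup_{x,y}|\tilde\sigma(E(x,y))|\lesssim h.\tag{15}
$$
Given the past and the analyst's randomization, one interview is a decision tree with at most $2^d$ leaves, each of the form $E(x,y)$. By (8) and (15), it contributes $O(\delta^2h^2)$ to the Kullback–Leibler divergence. The chain rule and Le Cam's inequality give
$$R_n^{\rm exp}\gtrsim\min\Big\{h^{d-1+s},\frac1{h\sqrt n}\Big\}.$$
The choice $h\asymp n^{-1/(2d+2s)}$ makes the two bounds agree.

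**Theorem 3.** Suppose consideration is full, and fix $d\ge2$ and $s\ge0$. Under Assumption 1,
$$R_n^{\rm exp}\asymp n^{-\frac{d-1+s}{2(d+s)}},$$
and a nonadaptive design attains this rate. ∎

With experimental prices there is no transition at $s=2$, and the exponent tends to $1/2$ as $d$ increases. At $d=3$ it equals $(2+s)/(6+2s)$. This exceeds the exponent in (1), at the same $s$, for every fixed number of contexts.

## 3 Estimation with Limited Consideration

We extend CMM's support condition on consideration sets to $d$ contexts.

**Assumption 4.** The consideration set is a product of nonempty subsets of $\{1,2\}$, one for each context. It is drawn from a distribution $\mathcal O$, independently of the type, $T$, and $X$. ∎

Write $\mathcal O_{\rm full}$ for the probability of full attention. The share parameter identified in CMM's Theorem 2 is $\alpha\mathcal O_{\rm full}$.

A decision maker who considers only alternative 1 in context $j$ acts as if $T_j=-\infty$. One who considers only alternative 2 acts as if $T_j=+\infty$. Because $\psi$ has compact support, $\int w(x)1\{t\le x\}\,dx=0$ whenever a coordinate of $t$ is infinite. The right side of (2) is therefore multiplied by $\mathcal O_{\rm full}$. The argument of Section 2.1 then applies with target $\alpha\mathcal O_{\rm full}$, and with the supremum in $J$ also taken over $\mathcal O$.

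For the lower bound, fix $\mathcal O$ with positive mass on full attention and on each singleton bundle. Use the populations (6), now with $b\equiv1$. Then $\tilde\mu=D_{F_0}$, so $F=F_0$ in both. Each $\mu_{\mathbf l}$ is invariant under a common shift of all coordinates, so the one-dimensional marginals of $\phi$, and hence of $\tilde\phi$, are constant. In both populations, then, $q$ is a smooth copula density. Only $\alpha$ and the copula differ.

The support of $b$ was used only in (8), and that bound is no longer needed. The singletons keep every choice probability bounded away from zero. Moreover, the chosen bundle is a function of the consideration set and of the bundle that would be chosen under full attention. The two populations' probabilities of any bundle thus differ by at most $\delta\sum_y|\tilde\sigma(E(x,y))|$. By (7), the $\chi^2$ divergence is again $O(\delta^2I)$. Steps 3–5 give the lower bound $r_n$.

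Finally, suppose the bound $M$ is dropped. In (14), take $b\equiv1$ and replace $\rho$ by a smooth probability density supported in $(1/16,1/8)$. The bound (15) still holds. The population $\Pi_0-\tilde\sigma/6$ has $\alpha=1/6$, $\beta=1/3$, $F=F_0$, and the smooth copula density $(2+\tilde\phi)/3$. For fixed $n$, its sample law tends in total variation to that of $\Pi_0$ as $L\to\infty$. Le Cam's inequality bounds the risk below by $1/12$.

**Theorem 4.** Fix $d\ge2$ and $s\ge0$, and suppose Assumptions 1, 2, and 4 hold.

(a) The parameter $\alpha\mathcal O_{\rm full}$ can be estimated with risk $O(r_n)$, uniformly over $\Pi$ and $\mathcal O$.

(b) Let $\mathcal O$ put positive mass on full attention and on every singleton. Suppose the analyst knows $\mathcal O$, $p$, and $G$, knows that $\beta=1/3$, and knows that $F$ and all one-dimensional marginals of $Q$ are uniform. The minimax risks for $\alpha$ and for $\alpha\mathcal O_{\rm full}$ are still of exact order $r_n$.

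(c) If, in (b), the bound $\|q\|_s\le M$ is replaced by infinite differentiability of $q$, the minimax risk for $\alpha$ is at least $1/12$ for every $n$. ∎

For $d=2$, take $G$ uniform on $[0,1]$, $\tau_1(\omega)=\omega-2\epsilon$, and $\tau_2(\omega)=\omega$. The third type can then be taken to use $U_\nu$ in the first context and $U_\omega$ in the second, with marginals $F$ and $G$ joined by a smooth copula. CMM's condition (4) also holds. Parts (b) and (c) therefore apply inside their limited consideration model, including its restriction on marginals. In particular, their assumptions alone do not permit uniformly consistent estimation of the share they identify.

## 4 Conclusion

CMM showed that stable preferences leave a kink that context-dependent preferences cannot reproduce exactly. We have measured how closely the kink can be imitated. Under our assumptions, observational prices and any fixed number of contexts give a rate slower than $n^{-1/3}$ when $s<2$. The root-$n$ rate requires order $\log n$ contexts, while control over prices improves the exponent for every fixed $d$.

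These are worst-case results, and the fixed-$d$ estimators use $s$ and $M$. Theorems 1–3 leave the marginals of the context-dependent type free. With tied marginals, we have proved the lower bound only under limited consideration and at the configuration in Theorem 4. At other configurations that restriction may carry further information about $\alpha$.
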